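# Risk Minimization from Non-Adaptive Centroids: A Sharp Factor Two for the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For a decomposable loss, the labels enter the risk of a linear classifier only through the labeled instance centroid $E[y\mathbf x]$, which is easily corrected for label noise. Gao, Wang, Li, and Zhou (2016) proposed extending this approach to the hinge and exponential losses. We study learners that know the input distribution and request, in one batch, statistics $E[y\phi(\mathbf x)]$ of their choice. For the hinge loss, the ordinary centroid already gives at most twice the optimal linear risk. We construct distributions on $n$ points, in a dimension depending only on $\delta>0$, on which $n^{1-\delta}$ exact, deterministically chosen statistics cannot guarantee the factor $2-\delta$. Neither can $n$ randomly chosen normalized statistics known to accuracy $n^{-1/2+\delta}$. More generally, when arbitrary predictors are allowed, such statistics do not improve the worst-case ratio of the centroid for any nonnegative continuous loss that vanishes above margin one and grows subcubically. The growth condition is sharp. For the exponential loss in fixed dimension, in contrast, $\mathrm{polylog}(1/\epsilon)$ exact statistics yield a clipped linear predictor with excess risk $\epsilon$.

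## Introduction

Loss decomposition is a common way to learn from noisy or incomplete labels. For the logistic and square losses, the risk of a linear classifier is a label-free term plus a linear function of the centroid $E[y\mathbf x]$. Flipping labels with probability $\eta$ multiplies this vector by $1-2\eta$, so learning reduces to estimating one mean. This is the basis of the Labeled Instance Centroid Smoothing (LICS) algorithm of Gao et al. (2016), who close by proposing an extension to the hinge and exponential losses.

These two losses are not decomposable. However, the same noise correction applies to $E[y\Phi(\mathbf x)]$ for every feature map $\Phi$. One may therefore try higher moments, kernel features, or centroids of clusters found in the unlabeled data. It is natural to expect that each enlargement of $\Phi$ brings the guarantee closer to the optimal risk.

In this paper, we first prove a moment inequality for oscillating functions of Gaussian projections. We then identify the best approximation ratio $\kappa(\ell)$ that the ordinary centroid guarantees, over all dimensions and finitely supported input distributions, when the learner may output any predictor. Our main result, Theorem 2, turns any example that is hard for the centroid into one that is hard for every feature map of nearly full dimension. It applies to nonnegative continuous losses that vanish above margin one and grow subcubically. The map may depend on the input distribution, but it must be chosen before any label information is seen. It is either deterministic with exact statistics, or random with slightly perturbed statistics.

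As an application, we obtain a sharp threshold for the hinge loss on $n$ points in $\mathbb R^d$, with exact and deterministically chosen statistics:

- $d$ statistics suffice for the factor $2$, and $n$ trivially suffice for the factor $1$.
- The factor $2-\delta$ can require $n^{1-\delta}$ statistics, with $d$ depending only on $\delta$.
- It can require $n/\mathrm{polylog}(n)$ statistics, with the dimension and the norm of the competing classifier both $\mathrm{polylog}(n)$.

We also show that the conclusion fails for a loss of cubic growth, that a second batch of statistics removes the hinge barrier in fixed dimension, and that the exponential loss admits a small approximate decomposition in fixed dimension.

### Related Work

The centroid, also called the mean operator, was used for label proportions by Patrini et al. (2014) and for label noise by Gao et al. (2016). Patrini et al. (2016) showed that it is sufficient for losses with a linear odd part, and studied bounds on other losses by such losses. Gong et al. (2021) combined centroid estimation with an upper bound on the hinge loss. Our factor-two upper bound is an immediate property of the double hinge loss of du Plessis, Niu, and Sugiyama (2015), and we do not claim it as new.

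Our statistics are non-adaptive statistical queries (Kearns 1998). Daniely and Feldman (2019) proved a lower bound, polynomial in the margin complexity, for label queries fixed independently of the input distribution. The closest result to ours is the exponential lower bound of Dagan and Feldman (2020) for non-adaptive learning of large-margin classifiers and convex linear models. Their input distribution is hidden from the learner, and this is essential. Once it is known, large-margin separable problems can be solved from the centroid alone (Daniely and Feldman 2019; Kou, Wang, and Meka 2026). Our bound holds for a known input distribution, already in fixed dimension, and it locates the exact approximation ratio.

Hiding a moment-matched example in a random subspace is a standard method (Diakonikolas, Kane, and Stewart 2017), and Dagan and Feldman (2020) also match moments with small masses at distant points. We pass from approximate to exact matching with a reweighting lemma of Cohen et al. (2015). The form of Theorem 2, in which a gap for one simple method becomes a gap for a whole class, is reminiscent of Raghavendra (2008).

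## Preliminaries

Let $\nu$ be a distribution with finite support $X\subset\mathbb R^d$, and let the labels be $y\in\{-1,+1\}$. A *labeling* is a function $f\colon X\to[-1,1]$, which specifies $f(\mathbf x)=E[y\mid\mathbf x]$. For a loss $\ell$ and a predictor $h\colon X\to\mathbb R$, define
$$\ell(s;a)=\tfrac{1+a}{2}\ell(s)+\tfrac{1-a}{2}\ell(-s),\qquad R(h,f)=E_\nu\,\ell(h(\mathbf x);f(\mathbf x)).$$
We write $R(\mathbf w,f)$ when $h=\langle\mathbf w,\cdot\rangle$, and $\mathrm{opt}(f)=\inf_{\mathbf w}R(\mathbf w,f)$.

**Definition 1** *A loss $\ell\colon\mathbb R\to[0,\infty)$ is* admissible *if it is continuous, $\ell(s)=0$ for $s\ge1$, and $\ell(-s)=o(s^3)$ as $s\to\infty$.*

Examples are the hinge loss $(1-s)_+$, its square, and the ramp loss $\min\{1,(1-s)_+\}$. For an admissible loss, let $H(a)=\inf_s\ell(s;a)$. This function is even and concave on $[-1,1]$, and
$$0\le H(a)\le\min\{\ell(0),\ \ell(-1)(1-|a|)\}.$$
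Hence $H$ is continuous, and $H(\theta a)\ge H(a)$ for $0\le\theta\le1$. A bar denotes an average over $i\in[N]=\{1,\dots,N\}$. For any labelings $f_1,\dots,f_N$ and any predictor $h$,
$$\frac1N\sum_iR(h,f_i)=R(h,\bar f)\ge E_\nu H(\bar f).\tag{1}$$

For $\Phi\colon X\to\mathbb R^k$, let $\mu_\Phi(f)=E_\nu[f(\mathbf x)\Phi(\mathbf x)]$. The identity map gives the ordinary centroid $\mu(f)$. We consider two kinds of learners. Both know $\nu$, have unlimited computation, and may output any random predictor.

- An *exact $k$-learner* chooses $\Phi\colon X\to\mathbb R^k$ deterministically and receives $\mu_\Phi(f)$.
- A *$(k,\tau)$-learner* chooses $\Phi\colon X\to\mathbb R^k$ at random, with $E_\nu\Phi_l^2\le1$ for every coordinate $l$. It receives $\mu_\Phi(f)$ with each coordinate perturbed by at most $\tau$ by an adversary.

Under label noise of known rate $\eta<1/2$, the corrupted statistic equals $(1-2\eta)\mu_\Phi(f)$. An exact learner is thus a centroid method with infinitely many samples, and the noise rate plays no further role.

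Randomness and exactness cannot both be granted in our lower bound, because the learner could then read $f$ at a few random points and minimize the empirical risk. Likewise, the bound does not apply to methods that keep individual noisy examples (Natarajan et al. 2013). Labelings with values inside $(-1,1)$ are also needed, since one exact real number can encode a deterministic labeling.

Finally, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural.

## A Moment Inequality

Call unit vectors $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^r$ *$(t,\gamma)$-separated* if each is at distance at least $\gamma$ from the span of any $t-1$ or fewer of the others.

**Theorem 1** *Let $\psi\colon\mathbb R^p\to[-2,2]$ be integrable, with Fourier transform vanishing near the origin. There are $C_0,c_0>0$, depending only on $\psi$, with the following property. Let $t\ge2$ be even, let $\mathbf z_1,\dots,\mathbf z_n$ be $(t,\gamma)$-separated, and let $V$ be a $p\times r$ matrix of independent standard Gaussians. For $L\ge1/\gamma$ and $\mathbf a\in\mathbb R^n$,*
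$$E\Big(\sum_{j=1}^na_j\psi(LV\mathbf z_j)\Big)^t\le(2\|\mathbf a\|)^t\Big(t^t+C_0n^{t/2}e^{-c_0L^2\gamma^2}\Big).$$

Thus the $n$ summands behave like $t$-wise independent centered variables, although $V$ may have only a constant number of entries.

*Proof:* Suppose $\hat\psi(\omega)=0$ for $\|\omega\|<\omega_0$, and let $Z$ be standard Gaussian in $\mathbb R^p$. For $\zeta\in\mathbb R^p$ and $s\ge1$, Fourier inversion gives
$$|E\psi(\zeta+sZ)|\le\frac{\|\psi\|_1}{(2\pi)^p}\int_{\|\omega\|\ge\omega_0}e^{-s^2\|\omega\|^2/2}d\omega\le C_0e^{-c_0s^2}.\tag{2}$$

Expand the $t$-th power as a sum over index tuples. Suppose an index $j$ occurs exactly once in a tuple. Conditionally on $V\mathbf z_l$ for the other indices $l$ in that tuple, $LV\mathbf z_j$ is Gaussian with covariance $s^2I$ for some $s\ge L\gamma$. By Eq. 2 and $\|\mathbf a\|_1\le\sqrt n\|\mathbf a\|$, all such tuples contribute at most $(2\|\mathbf a\|)^tC_0n^{t/2}e^{-c_0L^2\gamma^2}$.

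Every other tuple induces a partition of $[t]$ into blocks of size at least two. There are at most $t^t$ partitions, and each contributes at most
$$2^t\prod_{\text{blocks }S}\sum_j|a_j|^{|S|}\le(2\|\mathbf a\|)^t.\qquad\blacksquare$$

**Lemma 1** *For $2\le t\le n$, there are $n$ unit vectors in dimension $r=t(2t+1)$ that are $(t,\gamma)$-separated with $\gamma=n^{-1/t}/2$.*

*Proof:* Normalize $n$ independent standard Gaussian vectors. Fix one of them and condition on $t-1$ others, whose span we enlarge to a $t$-dimensional subspace. If the normalized vector is within $\gamma$ of this subspace, then $Q_1\le2\gamma^2Q_2$. Here $Q_1\sim\chi^2_{r-t}$ and $Q_2\sim\chi^2_t$ are the independent squared norms of the Gaussian vector's components. This event has probability at most
$$E\exp\Big(\frac{Q_2}4-\frac{Q_1}{8\gamma^2}\Big)\le2^{t/2}(2\gamma)^{r-t}=2^{t/2}n^{-2t}.$$
There are at most $n^t$ such events, so their probabilities sum to less than one. ■

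## Analysis of the Centroid

This section determines what the ordinary centroid can guarantee.

**Definition 2** *The* centroid ratio *$\kappa(\ell)$ is the least $c\ge0$ such that*
$$E_\nu H(\bar f)\le\frac cN\sum_{i=1}^NR(\mathbf u_i,f_i)$$
*for every finitely supported $\nu$ in every dimension, every finite family of labelings with $\mu(f_1)=\dots=\mu(f_N)$, and all vectors $\mathbf u_1,\dots,\mathbf u_N$. If there is no such $c$, then $\kappa(\ell)=\infty$.*

By Eq. 1, a learner that receives only the centroid cannot guarantee a ratio below $\kappa(\ell)$. A minimax argument gives the converse.

**Proposition 1** *Let $\ell$ be admissible with $\kappa=\kappa(\ell)<\infty$. For every finitely supported $\nu$ and $\epsilon>0$, some learner that receives only $\mu(f)$ satisfies $E\,R(h,f)\le\kappa\,\mathrm{opt}(f)+\epsilon$ for all $f$.*

*Proof:* The function $\mathrm{opt}$ is upper semicontinuous, as an infimum of continuous functions. For fixed $f$ and $\theta\in(0,1)$, all $f'$ near $f$ satisfy $1\pm f'\ge(1-\theta)(1\pm f)$, and hence $\mathrm{opt}(f')\ge(1-\theta)\mathrm{opt}(f)$. So $\mathrm{opt}$ is continuous.

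Let $\mathcal F$ be the compact set of labelings with the observed centroid. Let $\mathcal C\subset C(\mathcal F)$ be the convex hull of the functions $f\mapsto R(h,f)-\kappa\,\mathrm{opt}(f)$. A member of $\mathcal C$ that is everywhere below $\epsilon$ gives the required random predictor.

Suppose there is none. We separate $\mathcal C$ from the open convex set of functions that are everywhere below $\epsilon$. The Hahn–Banach and Riesz theorems give a probability measure $\lambda$ on $\mathcal F$ under which every member of $\mathcal C$ has mean at least $\epsilon$. Taking the infimum over $h$,
$$E_\nu H\Big(\int f\,d\lambda\Big)\ge\kappa\int\mathrm{opt}(f)\,d\lambda+\epsilon.$$
By the law of large numbers, some finite sample from $\lambda$ has $E_\nu H(\bar f)>\frac\kappa N\sum_i\mathrm{opt}(f_i)$. Nearly optimal vectors $\mathbf u_i$ then contradict Definition 2. ■

**Proposition 2** *The hinge loss has $\kappa=2$, and the ramp loss has $\kappa=\infty$. For the hinge loss and any estimate $\hat\mu$ of $\mu(f)$, let $\hat{\mathbf w}$ minimize*
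$$E_\nu\max\{1,|\langle\mathbf w,\mathbf x\rangle|\}-\langle\mathbf w,\hat\mu\rangle\tag{3}$$
*over $\|\mathbf w\|\le\Lambda$. Then $R(\hat{\mathbf w},f)\le2\min_{\|\mathbf w\|\le\Lambda}R(\mathbf w,f)+2\Lambda\|\hat\mu-\mu(f)\|$.*

*Proof:* The double hinge loss $\ell_2(s)=\max\{1,|s|\}-s$ lies between the hinge loss and twice the hinge loss. Its risk differs from Eq. 3 by at most $\Lambda\|\hat\mu-\mu(f)\|$, which proves the last claim. With $\hat\mu=\mu(f)$ and $\Lambda\ge\max_i\|\mathbf u_i\|$, Eq. 1 then gives $\kappa\le2$.

For the lower bounds, let $N\ge2$ and $M>1$. Give weight $2^{-N}$ to each point of $\{-1,1\}^N$ and weight $1/(2M)$ to each point $M\mathbf e_j$, $j\in[N]$. Normalizing these weights does not affect the ratio. Set $f_i(\mathbf x)=x_i$ on the cube, $f_i(M\mathbf e_i)=-1$, and $f_i(M\mathbf e_j)=1$ for $j\ne i$. Then
$$\mu(f_i)=\mathbf e_i+\tfrac12\sum_j\mathbf e_j-\mathbf e_i$$
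does not depend on $i$, and
$$R(\mathbf e_i,f_i)=\frac{(N-1)\ell(0)+\ell(-M)}{2M}.$$
As $M\to\infty$, this risk tends to $1/2$ for the hinge loss and to $0$ for the ramp loss. For these losses, $H(a)$ equals $1-|a|$ and $(1-|a|)/2$, respectively. The mean of $|\bar f|$ on the cube is at most $N^{-1/2}$. Letting $M\to\infty$ and then $N\to\infty$ proves both values. ■

This example is defeated by very simple features, such as $\mathbf x$ times the indicator of the cube. The next section removes that weakness for all features at once.

## The Lifting Construction

We first convert a finite example into one on Euclidean space with Lebesgue measure. The new predictors are polynomials, and the new labelings differ only at frequencies bounded away from zero.

**Proposition 3** *Let $\ell$ be admissible and $0<\alpha<\kappa(\ell)$. There are integers $N,p,D$, polynomials $P_1,\dots,P_N$ on $\mathbb R^p$ of degree at most $D$, and measurable $g_1,\dots,g_N\colon\mathbb R^p\to[-1,1]$ such that:*

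1. *each $g_i-\bar g$ is integrable, and its Fourier transform vanishes near the origin;*
2. *the function $\Gamma=H(\bar g)-\frac\alpha N\sum_i\ell(P_i;g_i)$ is integrable, and $\int\Gamma>0$.*

The difficulty is a possible circularity. Predictors of higher degree require more matched moments, while matching more moments could require predictors of higher degree. We avoid it by placing all moment corrections in a single distant ball, whose size and position do not affect the degree.

*Proof:* **Step 1: replacing points by balls.** Choose $\nu$, $f_i$ and $\mathbf u_i$ with equal centroids and
$$E_\nu H(\bar f)>\frac\alpha N\sum_iR(\mathbf u_i,f_i).$$
Replace each example $(\mathbf x,y)$ by $(-\mathbf x,-y)$ with probability $1/2$. This preserves the centroids and the linear risks. It does not decrease $E_\nu H(\bar f)$, because $H$ is even and concave. We may therefore assume that $\nu$ is symmetric, with support $X_0\subset\mathbb R^{q-1}$, and that each $f_i$ is odd.

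For $v\in\mathbb R^q$, put $U_i(v)=\langle(\mathbf u_i,1),v\rangle$. Around each point $(\mathbf x,0)$, $\mathbf x\in X_0$, place an open ball of volume proportional to $\nu(\mathbf x)$, and set $f_i=f_i(\mathbf x)$ on it. Let $K_0$ be the union of these balls. If they are small enough, their closures are disjoint and, by continuity,
$$\Delta:=\int_{K_0}\Big[H(\bar f)-\frac\alpha N\sum_i\ell(U_i;f_i)\Big]dv>0.$$
The moments $m_{i\beta}=\int_{K_0}(f_i-\bar f)v^\beta dv$ vanish for $|\beta|\le2$. Degrees zero and two vanish by oddness, and degree one because the centroids agree.

For an integer $m\ge1$, define
$$I_1=\frac\alpha N\sum_i\int_{K_0}\Big[\int_{|\sigma|\le1}\ell(U_i+\sigma^{2m};f_i)\,d\sigma+\int_{|\sigma|>1}\ell(U_i+\sigma^{2m})\,d\sigma\Big]dv.$$
Since $\ell$ vanishes on $[1,\infty)$, the integrands are bounded and have bounded support, uniformly in $m$. By dominated convergence, $I_1\to2\int_{K_0}H(\bar f)-2\Delta$ as $m\to\infty$. Fix $m$ such that
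$$I_1\le2\int_{K_0}H(\bar f)-\Delta.\tag{4}$$
We can now fix all degrees:
$$b=2(|X_0|+1),\qquad D=2mb,\qquad J=3Db.$$

**Step 2: matching moments up to degree $J$.** Let $B$ be an open ball around $(\mathbf 0,2)$, of radius less than one, on which $1\le U_i\le3$ for all $i$. Monomials are linearly independent on $B$. Hence there are bounded functions $\chi_\beta$, vanishing outside $B$, with $\int\chi_\beta v^{\beta'}dv=\mathbf 1[\beta=\beta']$ for $|\beta|,|\beta'|\le J$. For large $M$, set
$$c_i(v)=-\sum_{3\le|\beta|\le J}m_{i\beta}M^{-q-|\beta|}\chi_\beta(v/M),\qquad c^*=\max_i\|c_i\|_\infty=O(M^{-q-3}).$$
Note that $\sum_ic_i=0$. Extend $f_i$ to the dilated ball $MB$ by $f_i=1-c^*+c_i\in[1-2c^*,1]$. With $K=K_0\cup MB$, we obtain
$$\int_K(f_i-\bar f)\,Q\,dv=0\quad\text{for every polynomial }Q\text{ of degree at most }J.\tag{5}$$
On $MB$ we have $M\le U_i\le3M$, and a negative label has probability at most $c^*$. Therefore
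$$I_2:=\frac\alpha N\sum_i\int_{MB}\int_{|\sigma|\le1}\ell(U_i+\sigma^{2m};f_i)\,d\sigma\,dv\le O(M^{-3})\max_{M\le s\le3M+1}\ell(-s).$$
This tends to zero by subcubic growth. Fix $M\ge1$ so large that $I_2\le\Delta/4$, $c^*\le1$, and the closures of $MB$ and $K_0$ are disjoint.

**Step 3: passing to the whole space.** The set $K$ is a union of $b/2$ disjoint open balls, with centers $o_l$ and radii $r_l$. The polynomial
$$F(v)=-\prod_l\big(\|v-o_l\|^2-r_l^2\big)$$
has degree $b$ and is positive exactly on $K$. Let $p=q+2$ and write $\zeta=(v,\xi)\in\mathbb R^q\times\mathbb R^2$. For $0<\epsilon\le1$, define
$$\sigma(\zeta)=\frac{\|\xi\|^2-F(v)}\epsilon-1,\qquad P_i(\zeta)=U_i(v)+\sigma(\zeta)^{2m}.$$
Then $\deg P_i\le D$. On the bounded set $\Omega=\{\zeta: v\in K,\ |\sigma|\le1\}$, let $g_i^0(\zeta)=f_i(v)$. Elsewhere let $g_i^0=1$. Define $\Gamma^0$ as $\Gamma$, with $g_i^0$ in place of $g_i$.

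By polar coordinates in $\xi$, the map $\zeta\mapsto(v,\sigma)$ sends Lebesgue measure to $\pi\epsilon\,dv\,d\sigma$ on the region $F(v)+\epsilon(1+\sigma)\ge0$. This region contains $K\times[-1,1]$. There is no loss when $v\in MB$ and $|\sigma|>1$. Consequently,
$$\frac1{\pi\epsilon}\int\Gamma^0\ge2\int_{K_0}H(\bar f)-I_1-I_2-I_3,$$
where
$$I_3=\frac\alpha N\sum_i\iint_{v\notin K,\ |F(v)|\le\epsilon(1+\sigma)}\ell(U_i+\sigma^{2m})\,d\sigma\,dv.$$
The last integrand vanishes unless $\sigma^{2m}\le1+|U_i(v)|$. Together with $|F(v)|\le1+|\sigma|$, this confines $(v,\sigma)$ to a bounded set independent of $\epsilon$, because $|F(v)|$ grows like $\|v\|^b$. As $\epsilon\downarrow0$, the domains decrease to a subset of the null set $\{F=0\}$. So $I_3\to0$. Fix $\epsilon$ with $I_3\le\Delta/4$. Then $\Gamma^0$ is integrable, and Eq. 4 gives $\int\Gamma^0>0$.

We also need the moments of $g_i^0-\bar g^0$. The fiber of $\Omega$ over $v\in K$ is the annulus $F(v)\le\|\xi\|^2\le F(v)+2\epsilon$. A monomial in $\xi$ of odd degree integrates to zero over it. One of degree $2j$ integrates to a constant times $(F+2\epsilon)^{j+1}-F^{j+1}$, which is a polynomial in $v$ of degree at most $jb$. By Eq. 5, $g_i^0-\bar g^0$ is orthogonal to all polynomials on $\mathbb R^p$ of degree at most $3D$.

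**Step 4: removing low frequencies.** Let $\varphi$ be a real Schwartz function with $\hat\varphi=1$ near the origin. For $T\ge1$, put
$$\varphi_T=T^{-p}\varphi(\cdot/T),\qquad\rho_i=(g_i^0-\bar g^0)*\varphi_T.$$
The derivatives of $\varphi_T$ of order $3D+1$ are $O((T+\|\zeta\|)^{-p-3D-1})$. Expand $\varphi_T$ to order $3D$ inside the convolution. The polynomial terms integrate to zero, and $\Omega$ is bounded, so
$$|\rho_i(\zeta)|\le\rho(\zeta):=C_1(T+\|\zeta\|)^{-p-3D-1}$$
with $C_1$ independent of $T$. Take $T$ so large that $\theta=\rho(0)\le1$, and define
$$g_i=\begin{cases}(1-\theta)(g_i^0-\rho_i)&\text{on }\Omega,\\ 1-\rho-(1-\theta)\rho_i&\text{off }\Omega.\end{cases}$$
These functions take values in $[-1,1]$. Since $\sum_i\rho_i=0$, we have
$$g_i-\bar g=(1-\theta)(g_i^0-\bar g^0-\rho_i)$$
everywhere. This function is integrable, and its Fourier transform has the factor $1-\hat\varphi(T\omega)$. This proves the first claim.

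On $\Omega$ we have $\bar g=(1-\theta)\bar g^0$, and off $\Omega$ we have $\bar g=1-\rho$. Thus $H(\bar g)$ is integrable and at least $H(\bar g^0)$. Moreover, $|g_i-g_i^0|$ is at most $2\theta$ on $\Omega$ and at most $2\rho$ off $\Omega$, while $\ell(\pm P_i(\zeta))=O((1+\|\zeta\|)^{3D})$. It follows that
$$\int|\ell(P_i;g_i)-\ell(P_i;g_i^0)|=O(\theta)+O\Big(\int(T+\|\zeta\|)^{-p-1}d\zeta\Big)=O(1/T).$$
The second claim holds for large $T$. ■

### Lower Bound for Arbitrary Centroids

We use the following known result.

**Lemma 2** (Cohen et al. 2015, Lemma 1) *For every $n\times k$ matrix $A$ and $\lambda>0$, there is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $k/\lambda$ of them different from one, such that the orthogonal projection onto the column space of $WA$ has all diagonal entries at most $\lambda$.*

**Theorem 2** *Let $\ell$ be admissible and $0<\alpha<\kappa(\ell)$. There are constants $C$ and $n_0$, depending only on $\ell$ and $\alpha$, with the following property. Let $n\ge n_0$, let $t\in[2,\log n]$ be an even integer, and suppose that*
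$$\Lambda:=(n^{1/t}\log n)^C\le n.$$
*Then there are $n$ unit vectors in dimension $d\le t^C$ whose uniform distribution is hard in this sense. For every exact $k$-learner with $k\le n/\Lambda$, there are a labeling $f$ and a vector $\mathbf w$ with $\|\mathbf w\|\le\Lambda$ such that*
$$E\,R(h,f)\ge\alpha R(\mathbf w,f)+1/\Lambda.$$
*The same holds, for suitable perturbations, for every $(n,\sqrt{\Lambda/n})$-learner.*

By Proposition 1, the range of $\alpha$ cannot be extended to $\kappa(\ell)$. The number of exact statistics is optimal up to the factor $\Lambda$, since $n$ statistics reveal $f$.

*Proof:* Take $N,p,D,P_i,g_i$ and $\Gamma$ from Proposition 3. Implicit constants depend only on these objects, $\ell$ and $\alpha$. Take $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^r$ from Lemma 1, and let $\nu$ be uniform on the distinct unit vectors
$$\mathbf x_j=(D+1)^{-1/2}\big(1,\mathbf z_j,\mathbf z_j^{\otimes2},\dots,\mathbf z_j^{\otimes D}\big).$$
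Their dimension is at most $(D+1)(3t^2)^D$. Choose $C\ge6(6D+p+4)$ so that this is at most $t^C$ for all $t\ge2$.

Put $L=2n^{1/t}\log^2n$. Since $n^{1/t}\ge e$, we have $L\le(n^{1/t}\log n)^2$, and so
$$\Lambda^{1/3}\ge L^{6D+p+4}.\tag{6}$$
Also $L\to\infty$ as $n\to\infty$, uniformly in $t$.

**Random labelings.** Let $V$ be a standard Gaussian $p\times r$ matrix, independent of the learner. Define $f_i(\mathbf x_j)=g_i(LV\mathbf z_j)$. Expanding $P_i$ into homogeneous parts gives vectors $\mathbf w_i$ with
$$\langle\mathbf w_i,\mathbf x_j\rangle=P_i(LV\mathbf z_j),\qquad\|\mathbf w_i\|=O\big((1+L\|V\|)^D\big).$$
If $\|V\|\le L$, then $\|\mathbf w_i\|=O(L^{2D})$, which is at most $\Lambda$ for large $n$. All losses of $\mathbf w_i$ are then $O(L^{6D})$. Since $r\le3\log^2n$, a Chernoff bound for the squared Frobenius norm gives, for large $n$,
$$\Pr[\|V\|>L]\le2^{pr/2}e^{-L^2/4}\le n^{-2}.$$

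Consider the gap
$$G=E_\nu H(\bar f)-\frac\alpha N\sum_iR(\mathbf w_i,f_i)=\frac1n\sum_j\Gamma(LV\mathbf z_j).$$
We have $G\le\ell(0)$. By dominated convergence, there is $c_1>0$ such that, for large $n$,
$$E\,G=(2\pi L^2)^{-p/2}\int\Gamma(\zeta)e^{-\|\zeta\|^2/(2L^2)}d\zeta\ge c_1L^{-p}.\tag{7}$$

Regard labelings as vectors in $\mathbb R^n$, and apply Theorem 1 to $\psi=g_i-\bar g$. Since $L\gamma=\log^2n$ and $t\le\log n$, its bound is at most $2(2t\|\mathbf a\|)^t$ for large $n$. As $L^3\ge2tn^{3/t}$, Markov's inequality gives, for each fixed $\mathbf a$ and $i$,
$$\Pr\big[|\langle\mathbf a,f_i-\bar f\rangle|>L^3\|\mathbf a\|\big]\le2n^{-3}.\tag{8}$$

For each kind of learner, we now define a good event of probability at least $1-(2N+1)n^{-2}$, and labelings $f_i'$ that the learner cannot distinguish on this event.

**Exact learners.** Let $A$ have rows $\Phi(\mathbf x_j)$. Apply Lemma 2 with $\lambda=\Lambda^{-2/3}$, and let $\Pi$ project onto the column space of $WA$. Neither $W$ nor $\Pi$ depends on $V$. At most $n\Lambda^{-1/3}$ diagonal entries of $W$ differ from one, and row $j$ of $\Pi$ has norm $\sqrt{\Pi_{jj}}\le\Lambda^{-1/3}$.

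Put $\theta=L^3\Lambda^{-1/3}$. The good event is that $\|V\|\le L$ and $\|\Pi(f_i-\bar f)\|_\infty\le\theta$ for all $i$. It has the stated probability by Eq. 8. Off this event let $f_i'=f_i$, and on it let
$$f_i'=\frac{\bar f+W(I-\Pi)(f_i-\bar f)}{1+\theta}.$$
Each coordinate of $\bar f+W(f_i-\bar f)$ lies between those of $\bar f$ and $f_i$, so $f_i'$ is a labeling. Because $A^\top W(I-\Pi)=0$, the statistic $\mu_\Phi(f_i')$ does not depend on $i$.

The average of the $f_i'$ is $\bar f/(1+\theta)$, so the term $E_\nu H(\bar f)$ in the gap does not decrease. Separating the coordinates where $W_{jj}=1$ from the others gives
$$E_\nu|f_i'-f_i|\le2\theta+2\Lambda^{-1/3}\le4\theta.$$
By Eq. 6,
$$|R(\mathbf w_i,f_i')-R(\mathbf w_i,f_i)|=O(\theta L^{6D})=O(L^{-p-1}).\tag{9}$$

**Learners with perturbed statistics.** Let $f_i'=f_i$, which does not depend on the random map $\Phi$. The good event is that $\|V\|\le L$ and
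$$\|\mu_\Phi(f_i)-\mu_\Phi(\bar f)\|_\infty\le L^3/\sqrt n\quad\text{for all }i.$$
To bound its probability, condition on $\Phi$ and apply Eq. 8 to the vectors $(\Phi_l(\mathbf x_j)/n)_{j\le n}$, whose norms are at most $n^{-1/2}$. On the good event, the adversary answers $\mu_\Phi(\bar f)$ for every $i$. This is allowed because $L^3\le\sqrt\Lambda$. Off the event, it answers truthfully.

**Averaging.** In either case, let $h_i$ be the learner's output on $f_i'$. Define
$$Y=\mathbf 1[\|V\|\le L]\cdot\frac1N\sum_i\Big(E[R(h_i,f_i')\mid V,\Phi]-\alpha R(\mathbf w_i,f_i')\Big).$$
On the good event, the $h_i$ have the same conditional law. Eqs. 1 and 9 then give $Y\ge G-O(L^{-p-1})$. Off that event, $Y\ge G-\ell(0)$, because risks are nonnegative and $H\le\ell(0)$. By Eq. 7,
$$E\,Y\ge c_1L^{-p}-O(L^{-p-1})-O(n^{-2}).$$
Since $n^{-2}\le1/\Lambda\le L^{-p-1}$, this exceeds $1/\Lambda$ for large $n$. Hence some $V$, necessarily with $\|V\|\le L$, has $E[Y\mid V]>1/\Lambda$. For this $V$ and some $i$, the pair $f=f_i'$, $\mathbf w=\mathbf w_i$ proves the theorem. ■

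**Corollary 1** *Consider the hinge loss and fix $\delta\in(0,1)$. There are constants $d_\delta$ and $C_\delta$ such that, for all large $n$, the conclusion of Theorem 2 holds with $\alpha=2-\delta$ in each of these settings:*

1. *$d\le d_\delta$ and $\Lambda=n^\delta$;*
2. *$d\le\Lambda=(\log n)^{C_\delta}$.*

*If $R$ is replaced by the misclassification probability, the same statements hold for every fixed $\alpha>0$, with constants depending also on $\alpha$.*

*Proof:* Combine Proposition 2 and Theorem 2, noting that increasing $\Lambda$ only weakens the conclusion. In the first setting, take a fixed even $t>C/\delta$. In the second, take the largest even $t\le\log n$.

For the last claim, use the ramp loss. The ramp risk of a $\pm1$-valued predictor equals its misclassification probability, and the ramp risk of $\mathbf w$ is at least its misclassification probability. ■

In the second setting, the number of statistics needed for the hinge loss jumps from at most $d$ at the factor $2$ to at least $\exp(d^{c_\delta})$ at the factor $2-\delta$, for some $c_\delta>0$.

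## Beyond the Lower Bound

We give three positive results outside the assumptions of Theorem 2. The first shows that the growth condition cannot be relaxed to $O(s^3)$.

**Proposition 4** *The loss $\ell(s)=\max\{1,|s|^3\}-s^3$ has $\kappa(\ell)\ge4/3$, but $d^3$ exact statistics determine the risk of every linear predictor.*

*Proof:* With $\Phi(\mathbf x)=\mathbf x^{\otimes3}$, the risk is a label-free term minus $\langle\mathbf w^{\otimes3},\mu_\Phi(f)\rangle$. For the lower bound, take $\nu(1)=1/3$ and $\nu(1/2)=2/3$ on the real line, with $f_\pm(1)=\pm1$ and $f_\pm(1/2)=\mp1$. Both centroids are zero and $R(\pm1,f_\pm)=3/4$, whereas $E_\nu H(\bar f)=H(0)=1$. ■

The second shows that one round of adaptivity removes the dependence on $n$.

**Proposition 5** *Consider the hinge loss, a nonempty compact convex set $\mathcal H\subset\mathbb R^d$, and $\delta\in(0,1)$. After receiving $\mu(f)$ exactly, a learner can choose at most $(1+6d/\delta)^d$ further exact statistics and find $\hat{\mathbf w}\in\mathcal H$ with $R(\hat{\mathbf w},f)\le(1+\delta)\min_{\mathcal H}R(\cdot,f)$.*

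*Proof:* The centroid determines the double hinge risk $R_2$, and hence the convex set
$$\mathcal K=\{\mathbf w\in\mathcal H:R_2(\mathbf w)\le2\min\nolimits_{\mathcal H}R_2\}.$$
Let $\mathbf w^*$ minimize the hinge risk over $\mathcal H$, with value $R^*$. From $R\le R_2\le2R$, we get $\mathbf w^*\in\mathcal K$ and $R\le4R^*$ on $\mathcal K$.

By John's theorem (John 1948), the affine hull of $\mathcal K$ has affine coordinates in which $\mathcal K$ contains the unit ball and lies in the concentric ball of radius $d$. Let $\theta=\delta/3$. In these coordinates, $\mathcal K$ contains a $\theta$-net of size at most $(1+2d/\theta)^d$. Some net point is within $\theta$ of $(1-\theta)\mathbf w^*$, so it equals $(1-\theta)\mathbf w^*+\theta\mathbf w'$ for some $\mathbf w'\in\mathcal K$. By convexity, its risk is at most $(1+3\theta)R^*$.

The risk of each net point $\mathbf w$ is determined by one statistic, with feature $\ell(\langle\mathbf w,\mathbf x\rangle)-\ell(-\langle\mathbf w,\mathbf x\rangle)$. The learner returns the best net point. ■

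The third treats the exponential loss with polynomial statistics, in the spirit of Huggins, Adams, and Broderick (2017). Clipping the output makes the degree independent of the norms of the inputs and classifiers.

**Proposition 6** *Let $\ell(s)=e^{-s}$, $0<\epsilon\le1/2$, $T=\log(2/\epsilon)$ and $m=\lceil8T\rceil$. For any nonempty compact $\mathcal H\subset\mathbb R^d$, the exact statistics of the $\binom{d+m}{d}$ monomials of degree at most $m$ suffice to find a linear predictor clipped to $[-T,T]$ with risk at most $\min_{\mathcal H}R(\cdot,f)+\epsilon$.*

*Proof:* Let $S$ be the Taylor polynomial of $\sinh$ of order $m$, and put
$$\tilde\ell(s)=e^{-|s|}+S(|s|)-S(s).$$
The odd part of $\tilde\ell$ is the polynomial $-S$, so the statistics determine its risk. Since $S\le\sinh$ on $[0,\infty)$, we have $\tilde\ell\le\ell$. On $[0,T]$,
$$\sinh-S\le\sum_{j>m}(eT/j)^j\le2^{-m}\le e^{-T}/2.$$

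Let $s'$ be $s$ clipped to $[-T,T]$. For $s\ge0$, we have $e^{-s'}\le\tilde\ell(s)+e^{-T}$. For $s<0$, since $S$ is increasing,
$$e^{-s'}=e^{-|s'|}+2\sinh|s'|\le e^{-|s|}+2S(|s|)+2e^{-T}=\tilde\ell(s)+\epsilon.$$
It therefore suffices to minimize the $\tilde\ell$-risk over $\mathcal H$ and clip the result. ■

## Conclusion

We have studied how far the centroid approach can be improved by requesting more label statistics in advance. For admissible losses, and in both of our learner models, a nearly linear number of statistics gives no better worst-case ratio than the labeled instance centroid. For the hinge loss this ratio is exactly two, and the decomposable double hinge loss attains it. In fixed dimension and with exact statistics, a second batch gives the ratio $1+\delta$ for the hinge loss, and one batch of polylogarithmic size gives a clipped predictor with small excess exponential risk.

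The constants in our construction are large. It remains open to find the best hinge ratio in each given small dimension, and the optimal exponent $c_\delta$.

## References

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. In *Proceedings of the 6th Conference on Innovations in Theoretical Computer Science*. arXiv:1408.5099.

Dagan, Y., and Feldman, V. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. In *Proceedings of the 52nd Annual ACM Symposium on Theory of Computing*.

Daniely, A., and Feldman, V. 2019. Locally private learning without interaction requires separation. In *Advances in Neural Information Processing Systems 32*.

Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*.

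du Plessis, M. C.; Niu, G.; and Sugiyama, M. 2015. Convex formulation for learning from positive and unlabeled data. In *Proceedings of the 32nd International Conference on Machine Learning*.

Gao, W.; Wang, L.; Li, Y.-F.; and Zhou, Z.-H. 2016. Risk minimization in the presence of label noise. In *Proceedings of the 30th AAAI Conference on Artificial Intelligence*.

Gong, C.; Shi, H.; Liu, T.; Zhang, C.; Yang, J.; and Tao, D. 2021. Loss decomposition and centroid estimation for positive and unlabeled learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 43(3).

Huggins, J. H.; Adams, R. P.; and Broderick, T. 2017. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems 30*.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience.

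Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45(6):983–1006.

Kou, Y.; Wang, Y.; and Meka, R. 2026. Learning with erasures. arXiv:2612.39885.

Natarajan, N.; Dhillon, I.; Ravikumar, P.; and Tewari, A. 2013. Learning with noisy labels. In *Advances in Neural Information Processing Systems 26*.

Patrini, G.; Nock, R.; Caetano, T.; and Rivera, P. 2014. (Almost) no label no cry. In *Advances in Neural Information Processing Systems 27*.

Patrini, G.; Nielsen, F.; Nock, R.; and Carioni, M. 2016. Loss factorization, weakly supervised learning and label noise robustness. In *Proceedings of the 33rd International Conference on Machine Learning*.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of the 40th Annual ACM Symposium on Theory of Computing*.
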